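# EXACT FORMULA FOR THE SUBDIFFERENTIAL OF AN INTEGRAL SUM UNDER A CONDITION ON THE SUM ALONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which upper bounds on the integral sum of a normal convex integrand guarantee the exact formula for its subdifferential. On a separable Banach space, and for integrands with an integrable affine minorant, a proper lower semicontinuous convex majorant does so if and only if it satisfies a summability condition. This condition requires no point of continuity. When it fails, some integrand obeying the bound has, at each point of the domain of the sum, almost no subdifferentiable term. We also show that the finite dimensional theorem of Ioffe and Tikhomirov extends to a separable Fréchet space exactly when the space is nuclear.

2020 *Mathematics Subject Classification.* 49J52, 28B20, 46A11, 46N10, 47B10.

*Key words and phrases.* Normal integrand, integral sum, subdifferential, qualification condition, absolutely summing operator, nuclear space.

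## 1. Introduction

Let $f:T\times X\to\mathbb R\cup\{+\infty\}$ be a normal convex integrand on a real separable Banach space $X$, and let

$$I_f(x)=\int_T f(t,x)\,d\mu(t) \tag{1.1}$$

be its integral sum. Our subject is the exact formula

$$\partial I_f(\bar x)=\int_T\partial f_t(\bar x)\,d\mu(t)+N(\operatorname{dom}I_f,\bar x). \tag{1.2}$$

Lopez and Thibault [11] derive it from their sequential formula under either of two classical conditions. The first is due to Ioffe and Levin [9]:

(QC) *the functional $u\mapsto\int_Tf(t,u(t))\,d\mu(t)$ is bounded above near some constant mapping in $L^\infty(T,X)$.*

The second, due to Ioffe and Tikhomirov [10], is used only when $\dim X<\infty$:

(QC$_0$) *$\operatorname{dom}I_f$ has an interior point.*

Condition (QC$_0$) can be read from the sum, and even from any upper bound for the sum, with no knowledge of the terms $f_t$. What takes its place in infinite dimension? That is, for which convex functions $g$ does the inequality $I_f\le g$ by itself imply (1.2)?

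Earlier results either relax the formula or make assumptions on the terms. Without qualification, Ioffe [8] and Lopez and Thibault [11] describe $\partial I_f(\bar x)$ by limits of subgradients taken at nearby points. Correa, Hantoute and Pérez-Aros [4] removed the singular functionals from the $L^\infty$ version in [11] when $X^*$ is separable. Formulas with $\varepsilon$-subdifferentials are given in [5, 7], and [5, Example 1] exhibits a smooth integrand whose subgradients are not integrable. The closest result to ours is [3, Theorem 2]. It gives (1.2), with weak integrals, in Suslin spaces when $I_f$ *and each $f_t$* have a point of continuity.

We show that the answer is the following condition on $g$. Here $a'\in X^*$ denotes the slope of a continuous affine function $a$.

(QC$_s$) *For all continuous affine functions $a_0,a_1,a_2,\dots$ on $X$,*

$$a_0+\sum_{i=1}^\infty|a_i|\le g\quad\Longrightarrow\quad\sum_{i=1}^\infty\|a_i'\|<\infty .$$

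For proper lower semicontinuous convex $g$, and for integrands with an integrable affine minorant, the condition is sufficient (Theorem 3.1). It applies in some cases where neither $I_f$ nor any $f_t$ has a point of continuity. It is also necessary (Theorem 4.1): if it fails, there is such an integrand on $[0,1]\times X$ with $I_f\le g$ and

$$\partial I_f(x)\neq\emptyset\quad\text{and}\quad\partial f_t(x)=\emptyset\ \text{ for a.e. }t,\qquad\text{for every }x\in\operatorname{dom}I_f. \tag{1.3}$$

No closure operation and no weaker notion of integral can then restore (1.2). In particular, the continuity of the $f_t$ cannot be dropped from [3, Theorem 2] in any infinite dimensional separable Banach space.

Section 5 applies these results to the same class of integrands. A quadratic sum $\langle Qx,x\rangle$ on $\ell^2$ forces (1.2) exactly when $Q$ has finite trace. Boundedness of the sum on a cube of $\ell^p$ forces it exactly when $p\le2$. Monotonicity of the sum on a separable Banach lattice forces it exactly when the lattice is isomorphic to an AM-space. Section 6 shows that, among separable Fréchet spaces, (QC$_0$) suffices exactly in the nuclear ones. The trace and nuclearity results are convex counterparts of the theorems of Sazonov [15] and Minlos [12] on random linear functionals.

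## 2. Preliminaries

The measure space $(T,\mathcal T,\mu)$ is complete and finite. The σ-finite case reduces to this one on replacing $\mu$ by $\beta\mu$ and $f$ by $f/\beta$, with $\beta>0$ integrable. The interval $[0,1]$ carries Lebesgue measure, and $\mathbb E$ denotes expectation.

Let $X$ be a separable Fréchet space. A function $f:T\times X\to\mathbb R\cup\{+\infty\}$ is a *normal convex integrand* if each $f_t=f(t,\cdot)$ is proper, convex and lower semicontinuous (lsc), and $t\mapsto\operatorname{epi}f_t$ is measurable. As $\mu$ is complete, the last requirement is equivalent to joint measurability of $f$. It provides a *Castaing representation*: measurable mappings $(y_n,\alpha_n)$ whose values at $t$ form a dense subset of $\operatorname{epi}f_t$ (see [2, Chapters III and VII]). For measurable $u:T\to X$ we put

$$\mathfrak I_f(u)=\int_Tf(t,u(t))\,d\mu(t),$$

with the value $+\infty$ if the positive part is not integrable. For a continuous seminorm $q$ we put $q^*(x^*)=\sup\{\langle x^*,x\rangle:q(x)\le1\}$.

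The set $\int_T\partial f_t(\bar x)\,d\mu(t)$ consists of the $w^*$-integrals of those $w^*$-measurable $v^*$ with $v^*(t)\in\partial f_t(\bar x)$ a.e. for which $q^*(v^*(\cdot))$ is integrable for some $q$. In a Banach space this means $v^*\in L^1_{w^*}(T,X^*)$. The inclusion $\supset$ in (1.2) follows by integrating the subgradient inequality, so only $\subset$ is at issue.

For the rest of this section $X$ is a separable Banach space. We call a normal convex integrand *admissible* if $\operatorname{dom}I_f\ne\emptyset$ and, for some $a^*\in L^1_{w^*}(T,X^*)$ and $\alpha\in L^1(T,\mathbb R)$,

$$f(t,x)\ge\langle a^*(t),x\rangle+\alpha(t)\quad\text{for a.e. }t\text{ and all }x. \tag{2.1}$$

This is the minorization used in [11, Section 5]. By Fatou's lemma, $I_f$ is then proper, convex and lsc.

Besides standard convex analysis, we use two known facts.

* Every element of $(L^\infty(T,X))^*$ is a sum $v^*+s^*$ with $v^*\in L^1_{w^*}(T,X^*)$ and $s^*$ *singular*. This means that there are measurable sets $T_m\uparrow T$ with $\langle s^*,1_{T_m}u\rangle=0$ for all $u$ and $m$ (see [9] or [2, Chapter VIII]).
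* The absolutely summing norm of the identity of a $d$-dimensional normed space is at least $\sqrt d$ [6, Theorems 2.8 and 4.17]. Hence such a space contains a finite family $(z_i)$ with

$$\max_\pm\Big\|\sum_i\pm z_i\Big\|\le1,\qquad\sum_i\|z_i\|\ge\tfrac12\sqrt d . \tag{2.2}$$

Let $S=S(T,X)$ be the closure of the simple mappings in $L^\infty(T,X)$, and let $j:X\to S$ be the embedding as constants. The next proposition adapts to $S$ an argument which is classical for $L^\infty$ (see [9, 14] and [11, Proposition 5.1]).

**Proposition 2.1.** *Let $f$ be a normal convex integrand with $I_f(\bar x)$ finite, and let $\lambda\in S^*$ satisfy*

$$\langle\lambda,u-j\bar x\rangle\le\mathfrak I_f(u)-I_f(\bar x)\quad\text{for all }u\in S. \tag{2.3}$$

*Then $\lambda\circ j$ belongs to the right-hand side of (1.2).*

*Proof.* Extend $\lambda$ to $L^\infty(T,X)$ and write the extension as $v^*+s^*$, with sets $T_m$ as above. Let $(y_n,\alpha_n)$ be a Castaing representation, and fix $n$.

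By Egorov's theorem, almost all of $T$ is covered by countably many measurable sets $B$, each contained in some $T_m$, on which $\alpha_n$ is bounded and $y_n$ is a uniform limit of simple mappings. For measurable $A\subset B$, the mapping $j\bar x+1_A(y_n-\bar x)$ lies in $S$. So (2.3) gives

$$\int_A\langle v^*(t),y_n(t)-\bar x\rangle\,d\mu(t)\le\int_A[\alpha_n(t)-f_t(\bar x)]\,d\mu(t).$$

Thus for a.e. $t$ we have $\langle v^*(t),y_n(t)-\bar x\rangle\le\alpha_n(t)-f_t(\bar x)$ for all $n$. By density, $v^*(t)\in\partial f_t(\bar x)$ a.e.

Now let $x\in\operatorname{dom}I_f$. By (2.3), $I_f(x)>-\infty$, so $f(\cdot,x)$ is integrable. Taking $u=j\bar x+1_{T\setminus T_m}(x-\bar x)$ in (2.3), we get

$$\langle s^*\circ j,x-\bar x\rangle\le\int_{T\setminus T_m}[f_t(x)-f_t(\bar x)-\langle v^*(t),x-\bar x\rangle]\,d\mu(t).$$

The right-hand side tends to $0$, so $s^*\circ j\in N(\operatorname{dom}I_f,\bar x)$. Finally, $\lambda\circ j=\int_Tv^*\,d\mu+s^*\circ j$. □

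## 3. Subdifferential of integral sum under the summability condition

Condition (QC$_s$) passes from $g$ to any smaller function. It is unaffected by translating the variable or by adding a continuous affine function to $g$.

**Theorem 3.1.** *Let $X$ be a separable Banach space and $f$ an admissible integrand such that $I_f$ satisfies* (QC$_s$). *Then (1.2) holds at every $\bar x\in\operatorname{dom}I_f$. If* (QC$_0$) *also holds, then so does* (QC).

We first turn (QC$_s$) into a uniform estimate.

**Lemma 3.1.** *Let $g:X\to[0,+\infty]$ satisfy* (QC$_s$). *There is $\kappa>0$ such that, for every $\rho\ge0$ and every finite family $(x_i^*)$ in $X^*$ with $\sum_i\langle x_i^*,\cdot\rangle^+\le g+\rho$,*

$$\sum_i\|x_i^*\|\le\kappa\Big(1+\rho+\Big\|\sum_ix_i^*\Big\|\Big).$$

*Proof.* Suppose not. For each $k\ge1$ take a family violating the estimate with $\kappa=2^k$, and divide it by the number in parentheses. This gives finite families $(x^*_{k,i})_i$, with sums $b_k^*$, such that

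$$\sum_i\langle x^*_{k,i},\cdot\rangle^+\le g+1,\qquad\|b_k^*\|\le1,\qquad\sum_i\|x^*_{k,i}\|>2^k.$$

Multiply the first inequality by $2^{-k}$ and sum over $k$. Since $s^+=(s+|s|)/2$, we obtain

$$-1+\Big\langle\sum_k2^{-k-1}b_k^*,\cdot\Big\rangle+\sum_{k,i}|\langle2^{-k-1}x^*_{k,i},\cdot\rangle|\le g.$$

But $\sum_{k,i}2^{-k-1}\|x^*_{k,i}\|=\infty$, contrary to (QC$_s$). □

As in [11], we treat $I_f$ as a composition with $j$. We work in $S$ because its dual norm is computed on finite partitions, where Lemma 3.1 applies. The use of the Krein–Šmulian theorem follows Attouch and Brezis [1].

*Proof of Theorem 3.1.* Subtracting the minorant in (2.1) shifts both sides of (1.2) by the same functional and preserves all three conditions. After a translation we may therefore assume $f\ge0$ and $I_f(0)<\infty$. Let $\varphi$ be the restriction of $\mathfrak I_f$ to $S$. It is proper and convex, and it is lsc by Fatou's lemma. Also $I_f=\varphi\circ j$ and $\varphi^*\ge-I_f(0)$.

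Let $\lambda\in S^*$ and $\rho\ge0$ satisfy $\varphi^*(\lambda)\le\rho$. Given a finite measurable partition $(A_i)$ of $T$, define $x_i^*\in X^*$ by $\langle x_i^*,x\rangle=\langle\lambda,1_{A_i}x\rangle$. Then $\sum_ix_i^*=\lambda\circ j$. For $x\in X$, let $A$ be the union of those $A_i$ with $\langle x_i^*,x\rangle>0$. We have

$$\sum_i\langle x_i^*,x\rangle^+=\langle\lambda,1_Ax\rangle\le\varphi(1_Ax)+\rho\le I_f(x)+I_f(0)+\rho.$$

Simple mappings are dense in $S$, so $\|\lambda\|$ is the supremum of $\sum_i\|x_i^*\|$ over all partitions. Lemma 3.1 therefore yields

$$\|\lambda\|\le\kappa\big(1+I_f(0)+\rho+\|\lambda\circ j\|\big). \tag{3.1}$$

Consider the nonempty convex set

$$E=\{(\lambda\circ j,\rho):(\lambda,\rho)\in\operatorname{epi}\varphi^*\}\subset X^*\times\mathbb R.$$

For $R>0$, the set of $(\lambda,\rho)\in\operatorname{epi}\varphi^*$ with $\|\lambda\circ j\|\le R$ and $|\rho|\le R$ is $w^*$-closed. It is bounded by (3.1), hence $w^*$-compact. Its image $E\cap(RB_{X^*}\times[-R,R])$ is thus $w^*$-compact. By the Krein–Šmulian theorem, $E$ is $w^*$-closed.

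So $E$ is the epigraph of a proper $w^*$-lsc convex function. The conjugate of that function at $x\in X$ is

$$\sup_{\lambda\in S^*}[\langle\lambda,jx\rangle-\varphi^*(\lambda)]=\varphi(jx)=I_f(x).$$

Consequently $E=\operatorname{epi}(I_f)^*$.

Let $\bar x^*\in\partial I_f(\bar x)$. Then $(\bar x^*,\langle\bar x^*,\bar x\rangle-I_f(\bar x))\in E$. Hence there is $\lambda\in S^*$ with $\lambda\circ j=\bar x^*$ and $\varphi^*(\lambda)\le\langle\lambda,j\bar x\rangle-I_f(\bar x)$. This is (2.3), and Proposition 2.1 proves (1.2).

Suppose now that (QC$_0$) holds. An lsc convex function on a Banach space is continuous on the interior of its domain. We may thus choose the origin so that $I_f\le M$ on $rB_X$ for some $M,r>0$. Then $\varphi^*(\lambda)\le\rho$ implies $\|\lambda\circ j\|\le(M+\rho)/r$. So (3.1) gives $\|\lambda\|\le\kappa'(1+\varphi^*(\lambda)^+)$ for some $\kappa'>0$. For $u\in S$ with $\|u\|_\infty\le1/\kappa'$ it follows that

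$$\varphi(u)=\sup_{\lambda\in\operatorname{dom}\varphi^*}[\langle\lambda,u\rangle-\varphi^*(\lambda)]\le1+I_f(0).$$

Each element of the corresponding ball of $L^\infty(T,X)$ is an a.e. limit of simple mappings from that ball. Fatou's lemma gives (QC). □

In finite dimension, (QC$_s$) for a proper lsc convex $g$ says exactly that $\operatorname{dom}g$ has an interior point. Indeed, convergence of $\sum|a_i|$ at the points of an affine basis makes the slopes summable. If instead $\operatorname{dom}g$ lies in a hyperplane $\{b=0\}$, take $a_i=b$ for all $i\ge1$ and let $a_0$ be an affine minorant of $g$. Thus Theorem 3.1 reduces in that case to [11, Corollary 5.1].

## 4. The non-summable case

**Theorem 4.1.** *Let $X$ be a separable Banach space and $g$ a proper lsc convex function on $X$ which fails* (QC$_s$). *There is an admissible integrand $f$ on $[0,1]\times X$ which satisfies $I_f\le g$ and (1.3). If $\operatorname{dom}g$ lies in no closed hyperplane, $I_f$ can be taken finite and Lipschitz on $X$.*

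The exceptional set in (1.3) depends on $x$. When $I_f$ is finite everywhere this is unavoidable, since each $f_t$ has a subgradient somewhere by the Brøndsted–Rockafellar theorem.

The proof uses three lemmas. With Section 6 in mind, we state the first two for a separable Fréchet space $X$ whose topology is defined by seminorms $p_0\le p_1\le\cdots$. In a Banach space, all $p_n$ are taken equal to the norm.

**Lemma 4.1.** *For $n\ge1$, let $\xi_n:[0,1]\to X^*$ be simple and let $\eta_n:[0,1]\to[-2^{-n},2^{-n}]$ be uniformly distributed, the whole family being independent. Assume that*

$$p_n^*(\xi_n)>n\quad\text{and}\quad\mathbb E|\langle\xi_n,x\rangle|\le2^{-n}p_0(x)\quad\text{for all }x\in X. \tag{4.1}$$

*Then*

$$f(t,x)=\sum_{n=1}^\infty|\langle\xi_n(t),x\rangle-\eta_n(t)| \tag{4.2}$$

*is a normal convex integrand with $I_f(0)=\frac12$ and $|I_f(x)-I_f(y)|\le p_0(x-y)$. For every $x\in X$, one has $\partial f_t(x)=\emptyset$ for a.e. $t$.*

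*Proof.* The function $f$ is jointly measurable, each $f_t$ is convex and lsc, and $f_t(0)\le1$. So $f$ is a normal convex integrand. The assertions on $I_f$ follow from $\mathbb E|\eta_n|=2^{-n-1}$ and (4.1).

Choose $v_n:[0,1]\to X$, depending only on the value of $\xi_n$, with $p_n(v_n)\le1$ and $\langle\xi_n,v_n\rangle>n$. Let $D$ be the countable set of all values of all the $v_n$. Put

$$R_n=\sum_{m\ne n}|\langle\xi_m,v_n\rangle|.$$

For $m\ne n$, the mappings $\xi_m$ and $v_n$ are independent. Hence $\mathbb ER_n\le\mathbb E\,p_0(v_n)\le1$.

Fix $x\in X$. Almost every $t$ has the following properties:

(a) $\sum_m|\langle\xi_m(t),v\rangle|<\infty$ for all $v\in D\cup\{x\}$, by (4.1);

(b) $\langle\xi_m(t),x\rangle\ne\eta_m(t)$ for all $m$, since $\xi_m$ is simple and the law of $\eta_m$ has no atom;

(c) $\liminf_nR_n(t)<\infty$, by Fatou's lemma.

Fix such a $t$, and let $\sigma_m$ be the sign of $\langle\xi_m(t),x\rangle-\eta_m(t)$. Let $v\in D$. By (a), (b) and dominated convergence for series, the function $s\mapsto f_t(x+sv)$ is finite and has derivative $\sum_m\sigma_m\langle\xi_m(t),v\rangle$ at $0$.

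If $x^*\in\partial f_t(x)$, this derivative equals $\langle x^*,v\rangle$. Taking $v=v_n(t)$, we find

$$|\langle x^*,v_n(t)\rangle|\ge n-R_n(t),$$

which is unbounded in $n$ by (c). But $|x^*|\le Cp_k$ for some $C$ and $k$, so $|\langle x^*,v_n(t)\rangle|\le C$ for $n\ge k$. Hence $\partial f_t(x)$ is empty. □

**Lemma 4.2.** *Let $h:X\to[0,\infty)$ be a function with $h\le p_0$. Assume that for each $n\ge1$ there is a finite family $(z^*_{n,i})_i$ in $X^*$ with*

$$\sum_i|\langle z^*_{n,i},\cdot\rangle|\le h,\qquad L_n:=\sum_ip_n^*(z^*_{n,i})>n2^n.$$

*Then there is an integrand $f\ge0$ with all the properties in Lemma 4.1 and with $I_f\le h+\frac12$.*

*Proof.* Discard the zero functionals, so that $0<p_n^*(z^*_{n,i})\le1$. Let $\xi_n$ take the value $2^{-n}L_nz^*_{n,i}/p_n^*(z^*_{n,i})$ with probability $p_n^*(z^*_{n,i})/L_n$. Then $p_n^*(\xi_n)>n$ and

$$\mathbb E|\langle\xi_n,x\rangle|=2^{-n}\sum_i|\langle z^*_{n,i},x\rangle|\le2^{-n}h(x).$$

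Realize the $\xi_n$ and $\eta_n$ independently on $[0,1]$, and define $f$ by (4.2). □

**Lemma 4.3.** *Let $X$ be a Banach space and $h=\sum_{i\ge1}|\langle x_i^*,\cdot\rangle|$, where $\sum_i\|x_i^*\|=\infty$. Assume that $\operatorname{dom}h$ is dense. For every $L>0$ there is a finite family $(z_i^*)$ in $X^*$ with*

$$\sum_i|\langle z_i^*,\cdot\rangle|\le\min\{h,\|\cdot\|\},\qquad\sum_i\|z_i^*\|>L.$$

*Proof.* The set $W=\{z^*\in X^*:z^*\le h\}$ is convex and symmetric, and it contains all finite sums $\sum\pm x_i^*$. If $W\subset RB_{X^*}$ for some $R\ge1$, take $z_i^*=x_i^*/R$ for $i\le m$, with $m$ large.

Otherwise there are unit vectors $e_n^*$ with $ne_n^*\in W$. They tend to $0$ pointwise on $\operatorname{dom}h$, hence in the $w^*$-topology. For each finite dimensional subspace $F\subset X^*$,

$$\liminf_n\operatorname{dist}(e_n^*,F)\ge\tfrac12.$$

Indeed, suppose $\|e_n^*-w_n^*\|\le\delta$ along a subsequence, with $w_n^*\in F$. A further subsequence of $(w_n^*)$ converges in norm to some $w^*$. Then $\|w^*\|\ge1-\delta$, while $\|w^*\|\le\delta$ by weak-star lower semicontinuity of the norm. So $\delta\ge\frac12$.

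Fix an integer $d>4L^2$. Choose $n_1,\dots,n_d\ge4^d$ so that each $e^*_{n_k}$ is at distance at least $\frac13$ from the span of its predecessors. Let $F$ be the span of these $d$ vectors.

If $z^*=\sum_kc_ke^*_{n_k}$, then $|c_d|\le3\|z^*\|$ and $\|z^*-c_de^*_{n_d}\|\le4\|z^*\|$. By induction, $\sum_k|c_k|\le(4^d-1)\|z^*\|$. Since $\pm4^de^*_{n_k}\in W$, the unit ball of $F$ lies in $W$. A family in $F$ satisfying (2.2) now has the required properties. □

*Proof of Theorem 4.1.* Assume that $0\in\operatorname{dom}g$, and let $a_0,a_1,\dots$ violate (QC$_s$). Then $\sum_{i\ge1}|a_i(0)|<\infty$. Put

$$a=a_0-\sum_{i\ge1}|a_i(0)|,\qquad h=\sum_{i\ge1}|\langle a_i',\cdot\rangle|,$$

so that $a+h\le g$.

Suppose that $\operatorname{dom}g$ lies in no closed hyperplane. The vector space $\operatorname{dom}h$ contains $\operatorname{dom}g$, so it is dense. By Lemma 4.3, we may apply Lemma 4.2 to $\min\{h,\|\cdot\|\}$, obtaining an integrand $\hat f$. Then $f=\hat f+a-\frac12$ is admissible, $I_f$ is Lipschitz, and $I_f\le a+h\le g$. Property (1.3) holds on all of $X$.

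Suppose next that $\operatorname{dom}g\subset\ker e^*$ for some $e^*\ne0$. Put $\omega(s)=-\sqrt s$ for $s\ge0$ and $\omega(s)=+\infty$ for $s<0$. Define

$$f(t,x)=\begin{cases}a(x)+\omega(\langle e^*,x\rangle),&t\le\frac12,\\ a(x)+\omega(-\langle e^*,x\rangle),&t>\frac12.\end{cases}$$

This integrand is admissible because $\omega(s)\ge-1-s$. Its sum equals $a$ on $\ker e^*$ and $+\infty$ elsewhere, so $I_f\le g$. At each $x\in\ker e^*$ we have $a'\in\partial I_f(x)$, while every $f_t$ has a directional derivative equal to $-\infty$. □

Together, Theorems 3.1 and 4.1 answer the question of the introduction.

**Corollary 4.1.** *For a proper lsc convex function $g$ on a separable Banach space $X$, the following are equivalent.*

(a) *$g$ satisfies* (QC$_s$).

(b) *On every complete finite measure space, each admissible $f$ with $I_f\le g$ satisfies (1.2) at every point of $\operatorname{dom}I_f$.*

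(c) *For each admissible $f$ on $[0,1]\times X$ with $I_f\le g$, there is $x\in\operatorname{dom}I_f$ such that $\{t:\partial f_t(x)\ne\emptyset\}$ is not negligible.*

*Proof.* Theorem 3.1 gives (a)⇒(b), and Theorem 4.1 gives (c)⇒(a). For (b)⇒(c), take a point where $I_f$ has a subgradient. One exists by the Brøndsted–Rockafellar theorem. □

Thus (QC$_s$) is the weakest condition on the sum which guarantees (1.2) for admissible integrands and which, like (QC$_0$), passes to smaller functions.

**Corollary 4.2.** *On every infinite dimensional separable Banach space there is a normal convex integrand $f\ge0$ over $[0,1]$ whose sum is finite and $1$-Lipschitz and which satisfies (1.3).*

*Proof.* Apply (2.2) in finite dimensional subspaces of $X^*$, and then Lemma 4.2 with $h=\|\cdot\|$. □

For this integrand, a measurable $u$ with $\partial f_t(u(t))\ne\emptyset$ a.e. takes no value on a set of positive measure. So the approximating mappings $u_n$ in the sequential formulas of [4, 8, 11] cannot be chosen constant, or even countably valued, although the sum is Lipschitz.

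## 5. Quadratic, bounded and monotone sums

Corollary 4.1 concerns all integrands with $I_f\le g$. It does not decide, for a general $g$, whether (1.2) holds for all integrands with $I_f=g$. For quadratic forms on Hilbert space this finer question has a complete answer.

**Theorem 5.1.** *Let $Q$ be a bounded nonnegative self-adjoint operator on $\ell^2$, and let $g(x)=\langle Qx,x\rangle$.*

(a) *If $\operatorname{tr}Q<\infty$, every admissible $f$ with $I_f\le g$ satisfies (1.2) at every point.*

(b) *If $\operatorname{tr}Q=\infty$, there is an admissible $f$ on $[0,1]\times\ell^2$ with $I_f=g$ which satisfies (1.3).*

Below, $(e_k)$ is the canonical basis of $\ell^p$, and the $\varepsilon_k$ are independent symmetric signs. The next lemma uses the classical argument showing that the inclusion $\ell^1\to\ell^2$ is absolutely summing (see [6, Chapter 1]).

**Lemma 5.1.** *Let $1\le p\le2$ and let $g$ be a proper lsc convex function on $\ell^p$. Assume that for some $x_0\in\ell^p$ and $\delta>0$,*

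$$M:=\sup_n\mathbb E\,g\Big(x_0+\delta\sum_{k\le n}\varepsilon_ke_k\Big)<\infty.$$

*Then $g$ satisfies* (QC$_s$).

*Proof.* Let $a_0+\sum|a_i|\le g$, and put $w_n=\delta\sum_{k\le n}\varepsilon_ke_k$. By symmetry and Khinchin's inequality, with an absolute constant $\gamma>0$,

$$\mathbb E|a_i(x_0+w_n)|\ge\mathbb E|\langle a_i',w_n\rangle|\ge\gamma\delta\Big(\sum_{k\le n}\langle a_i',e_k\rangle^2\Big)^{1/2}.$$

Sum over $i$ and let $n\to\infty$. This gives $\gamma\delta\sum_i\|a_i'\|_2\le M-a_0(x_0)$. For $p\le2$, the dual norm of $\ell^p$ is at most $\|\cdot\|_2$. □

*Proof of Theorem 5.1.* Since $\mathbb E\,g(\sum_{k\le n}\varepsilon_ke_k)\le\operatorname{tr}Q$, assertion (a) follows from Lemma 5.1 and Theorem 3.1.

For (b), we may assume $\|Q\|\le1$. Fix $n$. Diagonalizing $g$ on a large finite dimensional subspace gives a finite orthonormal family $(b_k)$ with $\langle Qb_k,b_l\rangle=0$ for $k\ne l$ and $\sum_kg(b_k)>n^24^n$. Let $\xi_n$ have the law of $2^{-n}\sum_k\varepsilon_kQ^{1/2}b_k$. By orthogonality and Bessel's inequality,

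$$\|\xi_n\|>n,\qquad\mathbb E\langle\xi_n,x\rangle^2\le4^{-n}g(x). \tag{5.1}$$

So (4.1) holds. Realize the $\xi_n$ and $\eta_n$ independently, and let $\hat f$ be the integrand (4.2).

The even function $\psi_n(s)=\mathbb E|s-\eta_n|$ has a $2^n$-Lipschitz derivative. Hence $\theta_n(s)=2^ns^2-\psi_n(s)$ is convex. By independence,

$$r(x):=g(x)-I_{\hat f}(x)=\sum_{n\ge1}\Big(\big[2^{-n}g(x)-2^n\mathbb E\langle\xi_n,x\rangle^2\big]+\mathbb E\,\theta_n(\langle\xi_n,x\rangle)\Big).$$

By (5.1), each bracket is a nonnegative quadratic form. Thus $r$ is convex. It is also continuous and even, so $r\ge r(0)=-\frac12$.

The integrand $f=\hat f+r$ is therefore admissible, and $I_f=g$. By the Moreau–Rockafellar sum rule, $\partial f_t(x)=\partial\hat f_t(x)+\partial r(x)$. For each $x$, this set is empty for a.e. $t$. □

In particular, $\|x\|^2$ on $\ell^2$ is the sum of an integrand satisfying (1.3). Adding a continuous convex remainder shows that the same holds for every continuous strongly convex function on $\ell^2$.

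The proof of [11, Corollary 5.1] rests on a cube in $\mathbb R^m$. The next result says how far cubes remain useful.

**Corollary 5.1.** *Let $1\le p<\infty$ and $C=\{x\in\ell^p:\sup_k|x_k|\le1\}$. Formula (1.2) holds throughout $\operatorname{dom}I_f$ for every admissible $f$ whose sum is bounded above on some set $x_0+\delta C$, $\delta>0$, if and only if $p\le2$.*

*Proof.* For $p\le2$, use Lemma 5.1 and Theorem 3.1.

For $p>2$, consider the $2^n$ functionals $z_\varepsilon^*=2^{-n}n^{-1/2}(\varepsilon_1,\dots,\varepsilon_n,0,\dots)$, with $\varepsilon\in\{-1,1\}^n$. Their sum is $0$, and $\sum_\varepsilon|\langle z_\varepsilon^*,x\rangle|\le1$ on $C$. However, $\sum_\varepsilon\|z_\varepsilon^*\|=n^{1/2-1/p}$ is unbounded. By Lemma 3.1, the indicator function of $C$ (equal to $0$ on $C$ and $+\infty$ outside) fails (QC$_s$). Apply Theorem 4.1. □

We turn to a case where no continuity is available. Recall that a Banach lattice is an *AM-space* if $\|x\vee y\|=\max\{\|x\|,\|y\|\}$ for $x,y\ge0$, and an *AL-space* if its norm is additive on the positive cone. The dual of a space of either kind is of the other kind [16, Chapter II].

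**Theorem 5.2.** *Let $X$ be a separable Banach lattice. Formula (1.2) holds throughout $\operatorname{dom}I_f$ for every admissible $f$ with nondecreasing sum if and only if $X$ is lattice isomorphic to an AM-space.*

*Proof.* Let $g$ be the indicator function of the negative cone. If $I_f$ is nondecreasing and finite at $x_0$, then $I_f\le I_f(x_0)+g(\cdot-x_0)$. Conversely, if $I_f\le g$, all continuous affine minorants of $I_f$ have nonnegative slopes, so $I_f$ is nondecreasing. By Corollary 4.1, the property in question is equivalent to (QC$_s$) for $g$.

Suppose that $X$ is an AM-space, after renorming, and that $a_0+\sum|a_i|\le g$. Evaluate at $-sx$ with $x\ge0$, divide by $s$, and let $s\to\infty$. This shows that $\sum_{i=1}^n\pm a_i'\le a_0'$ for all $n$ and all signs. Hence $\sum_{i=1}^n|a_i'|\le a_0'$ in the lattice $X^*$. As $X^*$ is an AL-space, $\sum_{i\ge1}\|a_i'\|\le\|a_0'\|$.

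Suppose now that $g$ satisfies (QC$_s$). Lemma 3.1 with $\rho=0$ and homogeneity give $\sum_i\|x_i^*\|\le\kappa\|\sum_ix_i^*\|$ for all finite families of nonnegative functionals. Put

$$\|x^*\|_0=\sup\Big\{\sum_{i=1}^n\|x_i^*\|:n\ge1,\ x_i^*\ge0,\ \sum_{i=1}^nx_i^*=|x^*|\Big\}.$$

Then $\|x^*\|\le\|x^*\|_0\le\kappa\|x^*\|$. By the Riesz decomposition property, $\|\cdot\|_0$ is additive on the positive cone. So it is an equivalent AL-norm on $X^*$. Therefore $X^{**}$, and with it the closed sublattice $X$, is lattice isomorphic to an AM-space. □

For example, the theorem applies on $[0,1]\times c_0$ to $f(t,x)=\sum_n(x_n-t/n)^+$. Here all the $f_t$, and $I_f$ too, equal $+\infty$ on the dense set of sequences with $x_n=2/n$ for large $n$. So (QC), (QC$_0$) and the hypothesis of [3, Theorem 2] all fail, yet (1.2) holds on the whole of $\operatorname{dom}I_f$.

## 6. The case of Fréchet spaces

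By Corollary 4.2, (QC$_0$) is sufficient in no infinite dimensional separable Banach space. Outside the class of normed spaces the situation changes.

We use the following criterion [13, Section 4.1]. A locally convex space $X$ is nuclear if and only if for every continuous seminorm $p$ there is a continuous seminorm $q\ge p$ such that

$$\sum_iq^*(x_i^*)\le\sup_{p(x)\le1}\sum_i|\langle x_i^*,x\rangle| \tag{6.1}$$

for all finite families in $X^*$. This says that the inclusion between the corresponding dual Banach spaces is absolutely summing, with the constant absorbed into $q$. No minorization of the integrand is needed in the next theorem.

**Theorem 6.1.** *For a separable Fréchet space $X$, the following are equivalent.*

(a) *$X$ is nuclear.*

(b) *On every complete finite measure space, each normal convex integrand whose sum is proper and satisfies* (QC$_0$) *obeys (1.2) at every point of $\operatorname{dom}I_f$.*

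(c) *For each normal convex integrand $f\ge0$ on $[0,1]\times X$ with finite continuous sum, there is $x\in X$ such that $\{t:\partial f_t(x)\ne\emptyset\}$ is not negligible.*

The main step is a maximal inequality. In finite dimension the corresponding fact is due to Rockafellar [14, Theorem 2].

**Lemma 6.1.** *Let $p\le q$ be continuous seminorms on a separable Fréchet space satisfying (6.1). Let $f\ge0$ be a normal convex integrand with $I_f\le M<\infty$ on $\{p\le1\}$. Then*

$$\int_T\sup_{q(y)<1}f(t,y)\,d\mu(t)\le2M.$$

*Proof.* Take $y_1,\dots,y_n$ with $q(y_i)<1$. Choose a measurable partition $(A_i)$ of $T$ such that $f_t(y_i)=\max_kf_t(y_k)$ on $A_i$. The convex functions $\phi_i=\int_{A_i}f_t\,d\mu(t)$ are nonnegative and have sum $I_f$. They are thus continuous on $\{p<1\}$, and we may pick $x_i^*\in\partial\phi_i(y_i)$.

Put $\beta_i=\langle x_i^*,y_i\rangle-\phi_i(y_i)$. The subgradient inequality gives

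$$|\langle x_i^*,x\rangle|\le\phi_i(x)+\phi_i(-x)+\beta_i\quad\text{for all }x.$$

By (6.1),

$$\sum_iq^*(x_i^*)\le2M+\sum_i\beta_i\le2M+\sum_iq^*(x_i^*)-\sum_i\phi_i(y_i).$$

The first inequality shows that $\sum_iq^*(x_i^*)$ is finite. Cancelling it, we obtain

$$\int_T\max_kf_t(y_k)\,d\mu(t)=\sum_i\phi_i(y_i)\le2M.$$

By lower semicontinuity, the supremum of $f_t$ over $\{q<1\}$ equals its supremum over a fixed countable dense subset. Monotone convergence finishes the proof. □

*Proof of Theorem 6.1.* (a)⇒(b). Assume that $0$ is interior to $\operatorname{dom}I_f$. The convex function $I_{f^+}$ has the same domain as $I_f$ and is lsc by Fatou's lemma. By Baire's theorem it is bounded on $\{p\le1\}$ for some continuous seminorm $p$. Choose $q$ as in (6.1). By Lemma 6.1, the function $m(t)=\sup_{q(y)<1}f^+(t,y)$ is integrable. Removing a null set, we may assume that $m$ is finite.

Let $Y$ be the separable Banach space obtained by completing $(X/\ker q,q)$, and let $\pi:X\to Y$ be the canonical map. Each continuous affine minorant of $f_t$ is bounded above on $\{q<1\}$, so it factors continuously through $\pi$. Hence the closure of $(\pi\times\mathrm{id})(\operatorname{epi}f_t)$ is the epigraph of a proper lsc convex function $\tilde f_t$ on $Y$ with $\tilde f_t\circ\pi=f_t$. This closure meets an open set exactly when $\operatorname{epi}f_t$ meets its preimage. So $\tilde f$ is a normal convex integrand.

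By lower semicontinuity, $\tilde f_t\le m(t)$ on $B_Y$. The convex functional $\mathfrak I_{\tilde f}$ is therefore bounded above on the unit ball of $S(T,Y)$. It is finite at $0$, so it is proper and continuous at $0$.

Let $\bar x^*\in\partial I_f(\bar x)$. The chain rule applied to $I_f=\mathfrak I_{\tilde f}\circ j\circ\pi$ gives $\bar x^*=\lambda\circ j\circ\pi$ with $\lambda\in\partial\mathfrak I_{\tilde f}(j\pi\bar x)$. By Proposition 2.1,

$$\lambda\circ j=\int_Tv^*\,d\mu+y^*,$$

where $v^*\in L^1_{w^*}(T,Y^*)$, $v^*(t)\in\partial\tilde f_t(\pi\bar x)$ a.e., and $y^*\in N(\operatorname{dom}I_{\tilde f},\pi\bar x)$. Then $v^*(t)\circ\pi\in\partial f_t(\bar x)$ a.e., $q^*(v^*(t)\circ\pi)=\|v^*(t)\|$, and $y^*\circ\pi\in N(\operatorname{dom}I_f,\bar x)$. This proves (1.2).

(b)⇒(c). A finite continuous convex function has a subgradient at every point.

(c)⇒(a). Suppose that $X$ is not nuclear. There is a continuous seminorm $p_0$ for which no $q$ satisfies (6.1). Choose seminorms $p_0\le p_1\le\cdots$ defining the topology. The failure of (6.1) for $q=n2^np_n$ gives, after normalization, a finite family $(z^*_{n,i})_i$ with

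$$\sum_i|\langle z^*_{n,i},\cdot\rangle|\le p_0,\qquad\sum_ip_n^*(z^*_{n,i})>n2^n.$$

Lemma 4.2 with $h=p_0$ then produces an integrand contradicting (c). □

Thus the theorem of Ioffe and Tikhomirov holds with its original hypothesis on $C^\infty(\mathbb R^d)$, on the Schwartz space and on $\mathbb R^{\mathbb N}$.

## References

Statements in [3, 4, 5] are numbered as in the arXiv versions.

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[3] R. Correa, A. Hantoute and P. Pérez-Aros, *Characterizations of the subdifferential of convex integral functions under qualification conditions*, J. Funct. Anal. **277** (2019), 227–254; arXiv:1804.10705.

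[4] R. Correa, A. Hantoute and P. Pérez-Aros, *Subdifferential calculus rules for possibly nonconvex integral functions*, SIAM J. Control Optim. **58** (2020), 462–484; arXiv:1803.05521.

[5] R. Correa, A. Hantoute and P. Pérez-Aros, *Qualification conditions-free characterizations of the ε-subdifferential of convex integral functions*, Appl. Math. Optim. **83** (2021), 1709–1737; arXiv:1804.00621.

[6] J. Diestel, H. Jarchow and A. Tonge, *Absolutely Summing Operators*, Cambridge University Press, Cambridge, 1995.

[7] A. Hantoute and A. Jourani, *Hiriart-Urruty–Phelps-like formula for the subdifferential of integral sums*, Vietnam J. Math. **46** (2018), 391–405.

[8] A. D. Ioffe, *Three theorems on subdifferentiation of convex integral functionals*, J. Convex Anal. **13** (2006), 759–772.

[9] A. D. Ioffe and V. L. Levin, *Subdifferentials of convex functions*, Trans. Moscow Math. Soc. **26** (1972), 1–72.

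[10] A. D. Ioffe and V. M. Tikhomirov, *Theory of Extremal Problems*, North-Holland, Amsterdam, 1979.

[11] O. Lopez and L. Thibault, *Sequential formula for subdifferential of integral sum of convex functions*, J. Nonlinear Convex Anal. **9** (2008), 295–308.

[12] R. A. Minlos, *Generalized random processes and their extension to a measure*, Trudy Moskov. Mat. Obšč. **8** (1959), 497–518.

[13] A. Pietsch, *Nuclear Locally Convex Spaces*, Springer, Berlin, 1972.

[14] R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math. **39** (1971), 439–469.

[15] V. V. Sazonov, *A remark on characteristic functionals*, Theory Probab. Appl. **3** (1958), 188–192.

[16] H. H. Schaefer, *Banach Lattices and Positive Operators*, Springer, Berlin, 1974.
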